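# The Sample Complexity of Weakly Convex Stochastic Programming: A Trace Law and a Sharp Slater Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic programs with expectation constraints whose integrands are $\kappa$-Lipschitz, possibly nonsmooth, and become convex when $\frac12\langle\Sigma x,x\rangle$ is added. For every matrix $\Sigma$ and a fixed number of constraints, we determine up to logarithmic factors how many samples are needed to find an $\varepsilon$-feasible, globally $\varepsilon$-optimal point in a ball of radius $R$. The answer is
$$
\frac{\kappa^2R^2}{\varepsilon^2}+\frac{\kappa R^3}{\varepsilon^2}\sum_{j:\ \mu_jR^2/2>\varepsilon}\mu_j ,
$$
where $\mu_j$ are the eigenvalues of $\Sigma$ and the cutoff is exact up to a factor arbitrarily close to one. Nonconvexity of bounded trace therefore permits the convex rate in every dimension, although uniform convergence fails. With $\varepsilon$ equal to the Slater margin, the same formula gives the cost of finding a feasible point. For $\rho$-weakly convex constraints it yields a sharp threshold at the margin $\rho R^2/2$. For bounded trace we also obtain KKT guarantees from $\widetilde O(\varepsilon^{-2})$ samples, in the averaged sense under strict feasibility alone and at a near-global minimizer under exact penalization. Finally, under a margin condition, a polynomial-time sequential convex programming method finds an $\varepsilon$-KKT point from $\widetilde O((k+1)\varepsilon^{-2})$ samples, where $k$ counts the eigenvalues above roughly $\varepsilon$.

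## 1 Introduction

This paper concerns the stochastic program
$$
\begin{array}{rl}
\displaystyle\min_{x\in X_0}& f(x)=\mathbb E[F(x,\xi)]\\
{\rm s.t.}& g_i(x)=\mathbb E[G_i(x,\xi)]\le0,\quad i=1,\dots,p,
\end{array}\tag{1.1}
$$
with Lagrangian $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$. The set $X_0\subset\mathbb R^n$ is compact and convex, and the integrands are defined on an open convex set $\mathcal O_0\supset X_0$. A sample is one realization of $\xi$. Once drawn, it may be evaluated at any number of points. We ask how many samples are needed to solve (1.1).

There are two classical answers. For convex $\kappa$-Lipschitz integrands on a set of radius $R$, stochastic approximation (SA) needs $O(\kappa^2R^2\varepsilon^{-2})$ samples; see Nemirovski et al. [20] and, for expectation constraints, Lan and Zhou [16]. Without convexity, sample average approximation (SAA) needs about $n$ times as many [24]. The second bound rests on uniform convergence, whose dependence on $n$ is unavoidable even for convex integrands [12, 23]. That argument therefore gains nothing when a problem is close to convex.

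Work on weakly convex problems has concentrated on stationarity. Davis and Drusvyatskiy [9] obtain an $O(\varepsilon^{-4})$ bound, which is optimal as a count of oracle calls [2, 17]. For expectation constraints, Boob, Deng and Lan [6] and Liu and Xu [18] use $O(\varepsilon^{-6})$ samples under strong constraint qualifications. Tang, Wang and Zhang [25] report $O(\varepsilon^{-3})$ using variance reduction and a constraint qualification. When samples are reused, the known bounds include $\widetilde O(n\varepsilon^{-4})$ for weakly convex losses [10] and $\widetilde O(n\varepsilon^{-2})$ for convex-composite models [22]. Dimension-free bounds of order $\varepsilon^{-2}$ are known for convex losses [13] and smooth generalized linear models [14].

Our starting point is the method PMQSopt of Zhang, Liu, Xiao and Zhang [28]. It replaces each sampled constraint by a quadratic minorant, such as
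$$
q(x)=G_i(z,\xi)+\langle\nabla_xG_i(z,\xi),x-z\rangle-\tfrac12\|x-z\|_\Sigma^2,\qquad \|x\|_\Sigma^2:=\langle\Sigma x,x\rangle. \tag{1.2}
$$
They obtain the rate $O(T^{-1/4})$ after $T$ samples for three averaged KKT residuals, with the goal of assuming only weak convexity and the existence of a strictly feasible point. Their analysis also needs the Slater margin $\epsilon_0$ to dominate the curvature. Specifically, [28, Lemma 2.5] assumes $\sqrt p\,\kappa_\Sigma D_0^2\le\epsilon_0$, where $\kappa_\Sigma$ bounds the norm of the matrix in (1.2) and $D_0$ is the diameter of $X_0$.

This leaves two questions. What happens when the curvature exceeds the margin? And which feature of the matrix in (1.2) determines the difficulty of the problem? Both are answered by the truncated trace
$$
\tau(s)=\sum_{j:\ \mu_j>s}\mu_j ,
$$
where $\mu_1\ge\dots\ge\mu_n\ge0$ are the eigenvalues of $\Sigma$.

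From now on we normalize $\kappa=R=1$ and mark sample averages with a hat. Our basic method is the following.

**SAAQ**: Sample average approximation with a quadratic correction

**Step 0.** Input $\eta>0$, $\mu\in[0,2]$ and two independent batches of $N$ samples. Add $\frac\mu2(\|x\|^2-1)$ to $F$ and to every $G_i$. Replace $\Sigma$ by the positive part $[\Sigma-\mu I]_+$.

**Step 1.** With the first batch, compute
$$y\in\arg\min\{\hat f(x):\ x\in X_0,\ \hat g_i(x)\le\eta,\ i=1,\dots,p\}.$$

**Step 2.** With the second batch, apply SA to the convex program
$$
\min_{x\in X_0}\ \max\{f(x)-\hat f(y),\,g_1(x),\dots,g_p(x)\}+\tfrac12\|x-y\|_\Sigma^2. \tag{1.3}
$$

**Output** the averaged SA iterate.

The point $y$ may be a poor solution of (1.1). We show that it is nevertheless close to a good solution in the seminorm $\|\cdot\|_\Sigma$, and Step 2 recovers such a solution. Our contributions are as follows.

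**(a)** SAAQ finds an $\varepsilon$-feasible, globally $\varepsilon$-optimal point from $\widetilde O\big((1+p+\tau(2(1-\gamma)\varepsilon))\varepsilon^{-2}\big)$ samples, for any fixed $\gamma\in(0,1)$. No constraint qualification is needed. For every $\Sigma$, every estimator needs $\widetilde\Omega\big((1+\tau(2(1+\gamma)\varepsilon))\varepsilon^{-2}\big)$ samples.

**(b)** The same bounds govern the search for a feasible point when the Slater margin is $\varepsilon$. For $\Sigma=\rho I$ they give a sharp threshold at the margin $\rho/2$. Below it, no method has a dimension-free rate, even for the signed average violation used in [28].

**(c)** Under strict feasibility alone, $\widetilde O((p+{\rm tr}\,\Sigma)\varepsilon^{-2})$ samples make the averaged KKT residuals of [28] of order $\varepsilon$. Under exact penalization, the same number gives a single $\varepsilon$-KKT point that is also globally $\varepsilon$-optimal.

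**(d)** Under a weaker margin condition than that of [28], an $\varepsilon$-KKT point can be found in polynomial time from $\widetilde O((k+1)\varepsilon^{-2})$ samples, where $k$ is an effective rank of $\Sigma$.

Several ingredients have precedents. Guigues, Juditsky and Nemirovski [15] bound a convex SAA value by linearizing at a true minimizer. Carmon, Livni and Yehudayoff [8] exploit the nonnegativity of the linearization error. Vavasis [26] isolates the negative eigenspace in deterministic quadratic programming. Our lower bounds adapt Feldman's random maximum of hinge functions [12] and the hidden well of Nemirovski and Yudin [21]. Section 4 draws on recursive regularization [1, 13], tree-structured difference estimators [3] and description-length arguments for data reuse [11]. The new steps are a chaining argument over maxima of the minorants (1.2) and a recursion that keeps only the nonconvex coordinates of its progress.

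Section 2 establishes the basic properties of SAAQ. Section 3 proves the upper and lower sample complexity bounds. Section 4 gives the KKT guarantees, and Section 5 concludes.

## 2 Properties of SAAQ

Call an integrand $H$ *$\Sigma$-admissible* if it is measurable in $\xi$ and, for every $\xi$:

- $H(\cdot,\xi)$ is $1$-Lipschitz on $\mathcal O_0$ and $|H(\cdot,\xi)|\le1$ on $X_0$;
- $H(\cdot,\xi)+\frac12\|\cdot\|_\Sigma^2$ is convex on $\mathcal O_0$.

We use the following assumptions.

**(A1)** Independent samples of $\xi$ are available.

**(A2)** $X_0$ is contained in the unit ball.

**(A3)** $F,G_1,\dots,G_p$ are $\Sigma$-admissible for a known matrix $0\preceq\Sigma\preceq I$.

**(A4)** Problem (1.1) is feasible, with optimal value $f^*$.

**(A5)** For a known $\epsilon_0\in(0,1]$, some unknown point $x^\circ\in X_0$ satisfies $g_i(x^\circ)\le-\epsilon_0$ for all $i$.

Assumptions (A1)–(A4) hold throughout, and (A5) is used only where stated. The letters $c,C$ denote positive absolute constants, and $\delta\in(0,1/2)$ is a failure probability. The notation $\widetilde O$ hides powers of the logarithm of the reciprocal accuracy, but never the dimension. The subdifferential $\partial H(x,\xi)$ is that of the convexified function, translated by $-\Sigma x$.

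**Remark 2.1.** For a set of radius $R$, choose a Lipschitz bound $\kappa\ge R\|\Sigma\|$ such that the integrands are bounded by $\kappa R$. Rescaling replaces $\Sigma$ by $R\Sigma/\kappa$ and a tolerance $\varepsilon$ on values by $\varepsilon/(\kappa R)$. This gives the formula in the abstract. Every problem with $\rho$-weakly convex integrands admits $\Sigma=\rho I$.

**Remark 2.2.** As in [28], the matrix may depend on the sample. Suppose that $\Sigma(\xi)\succeq0$ is observable and ${\rm tr}\,\Sigma(\xi)\le1$. An average $\hat\Sigma$ of $O(\varepsilon^{-2}\log(1/\delta))$ samples satisfies $\|\hat\Sigma-\mathbb E\Sigma(\xi)\|_F\le\varepsilon$ with probability $1-\delta$. Adding $\frac12\langle(\Sigma(\xi)-\hat\Sigma)x,x\rangle$ to the integrands gives them the fixed matrix $\hat\Sigma$. It changes expected values and subgradients on $X_0$ by at most $\varepsilon$.

For example, a loss $\varphi(\langle a,x\rangle)$ with $\varphi$ $1$-weakly convex and $\|a\|\le1$ has $\Sigma(\xi)=aa^\top$. After normalization, this covers the Neyman–Pearson and fairness models of [28] with bounded features. Adding any Lipschitz convex integrand, such as a recourse function, leaves the matrix unchanged.

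Let $H$ be $\Sigma$-admissible with mean $h$, and define the envelope
$$
e(y)=\min_{x\in X_0}\big\{h(x)+\tfrac12\|x-y\|_\Sigma^2\big\},\qquad y\in X_0.
$$
The first lemma attaches a minorant of the form (1.2) to each $y$.

**Lemma 2.1.** *For every $y\in X_0$ there is an integrand $q_y$ such that, for all $x\in X_0$,*
$$
-5\le q_y(x,\xi)\le H(x,\xi),\qquad \mathbb E\,q_y(x,\xi)\ge e(y)-\tfrac12\|x-y\|_\Sigma^2. \tag{2.1}
$$
*Moreover, $q_y(\cdot,\xi)+\frac12\|\cdot\|_\Sigma^2$ is affine, with slope of norm at most $2$.*

**Proof.** Let $z$ solve the convex problem defining $e(y)$. Expectation and subdifferentiation commute for convex integrands [24, Section 7.2]. Hence there is a measurable selection $s(\xi)\in\partial H(z,\xi)$ with
$$\langle\mathbb Es(\xi)+\Sigma(z-y),x-z\rangle\ge0\qquad(x\in X_0).$$
Put
$$q_y(x,\xi)=H(z,\xi)+\langle s(\xi),x-z\rangle-\tfrac12\|x-z\|_\Sigma^2.$$
Admissibility gives the pointwise bounds and the bound on the slope $s(\xi)+\Sigma z$. The function $\mathbb Eq_y(x,\xi)+\frac12\|x-y\|_\Sigma^2$ is affine, equals $e(y)$ at $z$, and has slope $\mathbb Es(\xi)+\Sigma(z-y)$. It is therefore at least $e(y)$ on $X_0$. $\square$

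We need three standard facts. For a class $\mathcal D$ of functions of $\xi$, write $\mathcal R(\mathcal D)=\mathbb E\sup_{D\in\mathcal D}\frac1N\sum_t\sigma_tD(\xi_t)$, where the $\sigma$'s are independent random signs.

**(F1)** *Sudakov's inequality* [27, Section 7.4]. A subset of the unit ball whose points are at mutual $\|\cdot\|_\Sigma$-distance greater than $r$ has at most $\exp(C\,{\rm tr}\,\Sigma/r^2)$ elements.

**(F2)** *Vector contraction* [19]. If the functions $\psi_t$ are $K$-Lipschitz in the Euclidean norm and the maps $u_t$ are vector-valued, then
$$\mathbb E\sup_x\sum_t\sigma_t\psi_t(u_t(x))\le\sqrt2K\,\mathbb E\sup_x\sum_{t,j}\sigma_{tj}u_{tj}(x).$$

**(F3)** *Talagrand's inequality* [5, Theorem 2.1]. If the members of $\mathcal D$ take values in $[0,6]$ and have variance at most $V$, then with probability at least $1-e^{-t}$,
$$\sup_{D\in\mathcal D}(\mathbb ED-\hat{\mathbb E}D)\le4\mathcal R(\mathcal D)+\sqrt{2Vt/N}+8t/N.$$

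The next lemma controls the gain from adding one minorant to a maximum of minorants.

**Lemma 2.2.** *Fix $y_0,\dots,y_l\in X_0$ with $l\ge1$, and let*
$$\Delta(x,\xi)=\max_{j\le l}q_{y_j}(x,\xi)-\max_{j<l}q_{y_j}(x,\xi).$$
*For $w,t>0$, with probability at least $1-e^{-t}$, every $x\in X_0$ satisfies*
$$
\hat{\mathbb E}\Delta(x,\xi)\ge\min\{\mathbb E\Delta(x,\xi),w\}-C\Big(\sqrt{l/N}+\sqrt{wt/N}+t/N\Big).
$$

**Proof.** We have $0\le\Delta\le6$. Let $c_j(\xi)$ be the slope in Lemma 2.1 for $y_j$. The common quadratic term cancels in $\Delta$, so $\Delta(x,\xi)$ is a $2$-Lipschitz function of the vector $(\langle c_j(\xi),x\rangle)_{j\le l}$. By (F2),
$$
\mathcal R(\{\Delta(x,\cdot):x\in X_0\})\le\frac{2\sqrt2}N\,\mathbb E\Big\|\sum_{t,j}\sigma_{tj}c_j(\xi_t)\Big\|\le C\sqrt{l/N}.
$$
Enlarging the class by all multiples $\theta\Delta(x,\cdot)$ with $\theta\in[0,1]$ replaces the supremum by its positive part. Comparison with one fixed $x$ shows that this adds at most $6/\sqrt N$ to $\mathcal R$.

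Apply (F3) to those multiples whose mean is at most $w$. Their variance is at most $6w$. For each $x$, choose $\theta$ with $\theta\,\mathbb E\Delta=\min\{\mathbb E\Delta,w\}$ and use $\Delta\ge\theta\Delta$. $\square$

For $\Sigma$-admissible integrands $H_0,\dots,H_p$ with means $h_i$, and for $v\in\mathbb R^{p+1}$, put
$$
\Phi_v(x)=\max_i\{v_i+h_i(x)\},\qquad\hat\Phi_v(x)=\max_i\{v_i+\hat h_i(x)\}.
$$
The following one-sided estimate takes the place of uniform convergence.

**Proposition 2.1.** *Let $0<\eta\le1/4$ and*
$$
N\ge C\eta^{-2}\Big[\log^3\frac1\eta+{\rm tr}\,\Sigma\,\log^2\frac1\eta+p\log\frac1\eta+\log\frac1\delta\Big]. \tag{2.2}
$$
*With probability at least $1-\delta$, for all $y\in X_0$ and all $v\in\mathbb R^{p+1}$,*
$$
\min_{x\in X_0}\big\{\Phi_v(x)+\tfrac12\|x-y\|_\Sigma^2\big\}\le\hat\Phi_v(y)+\eta. \tag{2.3}
$$

**Proof.** It suffices to prove (2.3) with $5\eta$ in place of $\eta$.

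*One integrand and one level.* Fix $\psi\in\mathbb R$ and suppose that $Y=\{y\in X_0:e(y)\ge\psi\}$ is nonempty. Put
$$r_l=2^{1-l},\qquad w_{l+1}=r_l^2/2.$$
Let $m$ be the least integer with $w_{m+1}\le\eta$, so that $4^m\le8/\eta$. Let $Y_l$ be a maximal subset of $Y$ with mutual $\|\cdot\|_\Sigma$-distances greater than $r_l$. These sets do not depend on the sample, and $|Y_0|=1$. By (F1), there are at most $\exp(C4^l{\rm tr}\,\Sigma)$ chains in $Y_0\times\dots\times Y_l$.

Fix $t\ge1$. For $1\le l\le m$, apply Lemma 2.2 to every such chain, with $w=w_l$ and confidence parameter $t_l=C4^l{\rm tr}\,\Sigma+l+t$. Denote its error term by $U_l$.

For the point $y_0\in Y_0$, the function $\hat{\mathbb E}q_{y_0}-\mathbb Eq_{y_0}$ is affine. Its coefficient vector is an average of bounded centered random vectors. By the bounded differences inequality, with probability at least $1-e^{-t}$ this function is at most $U_0=C\sqrt{t/N}$ in absolute value on $X_0$.

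All these events hold together with probability at least $1-2e^{-t}$. Since $w_l=8\cdot4^{-l}$,
$$
U:=\sum_{l=0}^mU_l\le C\,\frac{m^{3/2}+m\sqrt{{\rm tr}\,\Sigma}+\sqrt t}{\sqrt N}+C\,\frac{4^m{\rm tr}\,\Sigma+m^2+mt}N. \tag{2.4}
$$

Given $y\in Y$, choose $y_l\in Y_l$ with $\|y-y_l\|_\Sigma\le r_l$. Set $Q_l=\max_{j\le l}q_{y_j}(y,\xi)$ and $\Delta_l=Q_l-Q_{l-1}$. By (2.1),
$$\mathbb EQ_l\ge\psi-w_{l+1}.$$
On the events above,
$$
\hat h(y)\ge\hat{\mathbb E}Q_m\ge\mathbb EQ_0+\sum_{l=1}^m\min\{\mathbb E\Delta_l,w_l\}-U.
$$
If $\mathbb E\Delta_l\le w_l$ for all $l$, the right side equals $\mathbb EQ_m-U\ge\psi-\eta-U$. Otherwise let $l$ be the first index with $\mathbb E\Delta_l>w_l$. All summands are nonnegative, so the right side is at least $\mathbb EQ_{l-1}+w_l-U\ge\psi-U$. Thus $\hat h\ge\psi-\eta-U$ on $Y$.

*All levels.* The envelope takes values in $[-1,1]$. Let $\psi$ range over a grid of mesh $\eta$ and take $t=\log(C/(\eta\delta'))$. If $U\le\eta$, then with probability at least $1-\delta'$,
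$$
\hat h(y)\ge e(y)-3\eta\qquad\text{for all }y\in X_0. \tag{2.5}
$$

*Several integrands.* For $\theta$ in the unit simplex, $\sum_i\theta_iH_i$ is $\Sigma$-admissible. Write $\hat h_\theta$ and $e_\theta$ for its sample average and its envelope. Apply (2.5) on an $\eta$-net of the simplex in the $\ell_1$ norm, with $\delta'=\delta(\eta/3)^{p+1}$. For this choice, (2.2) and (2.4) give $U\le\eta$.

Both $\hat h_\theta(y)$ and $e_\theta(y)$ are $1$-Lipschitz in $\theta$ for the $\ell_1$ norm. Hence $e_\theta\le\hat h_\theta+5\eta$ for every $\theta$. By the convex minimax theorem, the left side of (2.3) equals
$$
\max_\theta\{\langle\theta,v\rangle+e_\theta(y)\}\le\hat\Phi_v(y)+5\eta.\qquad\square
$$

Step 2 uses the saddle point SA method of [20], in the following form.

**Lemma 2.3.** *Let $v$ and $y$ be given, with $\|y\|\le1$. One pass over $N\ge C\eta^{-2}\log((p+1)/\delta)$ samples minimizes $\Phi_v(x)+\frac12\|x-y\|_\Sigma^2$ over $X_0$ to within $\eta$, with probability at least $1-\delta$.*

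**Proof.** Discard the indices with $v_i<\max_jv_j-2$, which never attain the maximum. The remaining functions
$$u_i(x,\xi)=v_i+H_i(x,\xi)+\tfrac12\|x-y\|_\Sigma^2$$
are convex and $3$-Lipschitz on $X_0$, and they differ from one another by at most $4$. Update $\theta_t$ by exponential weights with gains $u_i(x_t,\xi_t)$. Update $x_t$ by a projected subgradient step on $\sum_i\theta_{t,i}u_i(\cdot,\xi_t)$. For a minimizer $x^*$, the two standard regret bounds give
$$
\max_i\sum_tu_i(x_t,\xi_t)\le\sum_t\sum_i\theta_{t,i}u_i(x^*,\xi_t)+C\sqrt{N\log(2p+2)}.
$$
Azuma's inequality replaces the terms in these at most $p+2$ sums by their conditional means, at a cost of $C\sqrt{N\log((p+1)/\delta)}$. Jensen's inequality gives the claim for the average of the $x_t$. $\square$

**Corollary 2.1.** *For given $v$, two batches of size (2.2) suffice to minimize $\Phi_v$ globally over $X_0$ to within $3\eta$, with probability at least $1-3\delta$.*

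**Proof.** Let $y$ minimize $\hat\Phi_v$. Hoeffding's inequality at a minimizer of $\Phi_v$ gives $\hat\Phi_v(y)\le\min\Phi_v+\eta$. Apply (2.3), and then Lemma 2.3 with the second batch. $\square$

## 3 Sample Complexities of SAAQ

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$ and $\mu\in[0,2]$. With $\eta=\varepsilon/4$ and*
$$
N=\widetilde O\Big(\frac{1+p+\tau(\mu)+\log(1/\delta)}{\varepsilon^2}\Big),
$$
*the output $x$ of SAAQ satisfies, with probability at least $1-\delta$,*
$$
f(x)\le f^*+\varepsilon+\frac\mu2,\qquad g_i(x)\le\varepsilon+\frac\mu2\quad(i=1,\dots,p).
$$

**Proof.** First let $\mu=0$, and let $x^*$ solve (1.1). By Hoeffding's inequality, with probability at least $1-\delta/3$ the point $x^*$ is feasible in Step 1 and $\hat f(y)\le f^*+\eta$.

Apply Proposition 2.1 to $(F,G_1,\dots,G_p)$ with $v=(-\hat f(y),0,\dots,0)$. This data-dependent choice is allowed because (2.3) holds for all $y$ and $v$. Since $\hat\Phi_v(y)\le\eta$, the optimal value of (1.3) is at most $2\eta$. Lemma 2.3 then gives $f(x)\le\hat f(y)+3\eta$ and $g_i(x)\le3\eta$, which proves the claim.

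For $\mu>0$, Step 0 lowers every function on $X_0$ by an amount between $0$ and $\mu/2$. The modified problem is therefore feasible, with value at most $f^*$. After division by $5$, its integrands are admissible on $\mathcal O_0\cap\{\|x\|<2\}$ for the matrix $[\Sigma-\mu I]_+/5$, whose trace is at most $\tau(\mu)$. Apply the first part and undo the modification. $\square$

We now prove the converse. Let $X_0$ be the unit ball and $p=1$, and fix $\gamma\in(0,1)$. Call a possibly randomized method *reliable* if its output $\tilde x\in X_0$ meets one of the following two guarantees on all instances that satisfy (A3) and (A5):
$$
\Pr[g_1(\tilde x)\le0]\ge\tfrac23,\qquad\text{or}\qquad\mathbb E\,g_1(\tilde x)\le\tfrac14\gamma\epsilon_0 .
$$
The second is the signed criterion of [28].

**Theorem 3.2.** *Let $0\preceq\Sigma\preceq I$ be arbitrary and $\epsilon_0\le1/64$. Every reliable method needs $N\ge c\epsilon_0^{-2}$ samples. Moreover, for every $k$ with $\mu_k\ge2(1+\gamma)\epsilon_0$, the following assertions hold.*

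*(i) Even with unlimited computation, a reliable method needs $N\ge c\gamma^3k\mu_k/\epsilon_0^2$ samples.*

*(ii) Even without noise, a reliable method that makes at most $T$ queries for values and derivatives at points of $X_0$ needs $T+1\ge\frac\gamma6\exp(\gamma^2k/128)$.*

*All instances in the proof have $\min_{X_0}g_1=-\epsilon_0$.*

**Proof.** Write $g=g_1$. For the first claim take $G_1(x,\xi)=\epsilon_0+\frac12\xi x_1$, where $\xi\in\{-1,1\}$ has mean $\pm4\epsilon_0$. Then $g(x)=\epsilon_0\pm2\epsilon_0x_1$. Either guarantee forces the two laws of the sample to have total variation distance at least $1/3$. Their Kullback–Leibler divergence is at most $CN\epsilon_0^2$, so Pinsker's inequality gives $N\ge c\epsilon_0^{-2}$.

For the other claims, put
$$
\mu=\min\{\mu_k,\tfrac1{16}\},\qquad a=\frac\gamma8,\qquad b=\frac{\gamma\epsilon_0}2,\qquad\beta=\frac{2(\epsilon_0+b)}{\mu(1-a)}.
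$$
We have $\mu\ge2(1+\gamma)\epsilon_0$ and $(1+\gamma)(1-a)^2\ge1+\gamma/2$. Hence $\beta\le1-a$. Also $\beta\le4\epsilon_0/\mu$.

Let $P$ be the projector onto the span of the first $k$ eigenvectors, and let $\mathbb S$ be the unit sphere of that span. For $\|x\|\le1$, the cap $\{u\in\mathbb S:\langle u,x\rangle\ge a\}$ has normalized measure at most $e^{-ka^2/2}$ [4, Lemma 2.2].

(i) Take a maximal set $\mathcal U\subset\mathbb S$ with pairwise inner products at most $a$. Its caps cover $\mathbb S$, so $\log|\mathcal U|\ge ka^2/2$. Let $K={\rm conv}\,\mathcal U$, and choose $u^*\in\mathcal U$ uniformly at random.

Let $\zeta$ and $(\omega_u)_{u\in\mathcal U}$ be independent Bernoulli variables. The mean of $\zeta$ is $2\mu$. The mean of $\omega_u$ is $1/2$, except that $\omega_{u^*}$ has mean $(1-\beta)/2$. The sample is $\xi=(\zeta\omega_u)_{u\in\mathcal U}$, and
$$
G_1(x,\xi)=\frac12\max_{u\in\mathcal U}\xi_u[\langle u,x\rangle-a]_++2\mu\,{\rm dist}(x,K)-\frac\mu2\|Px\|^2+\frac{\mu a}2+b.
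$$
This integrand is $\Sigma$-admissible with $\mathcal O_0=\{\|x\|<2\}$, because $\mu P\preceq\Sigma$ and $\mu\le1/16$.

The mean of the first term is $\mu$-Lipschitz, and so is the quadratic term on $X_0$. Therefore $g(x)\ge g(z)$, where $z$ is the projection of $x$ onto $K$. Let $u(x)$ maximize $\langle u,z\rangle$ over $\mathcal U$, with a fixed rule for ties, and let $s$ be the maximal value. Since $z\in K$, we have $\|z\|^2\le s\le1$. If $u(x)\ne u^*$, then
$$
g(x)\ge\tfrac\mu2[s-a]_+-\tfrac\mu2(s-a)+b\ge b.
$$
If $u(x)=u^*$, the first term acquires the factor $1-\beta$, and
$$g(x)\ge b-\tfrac12\beta\mu(1-a)=-\epsilon_0.$$
Equality holds at $x=u^*$, where all other hinges vanish. Thus (A5) holds, and either guarantee implies $\Pr[u(\tilde x)=u^*]\ge\gamma/6$.

Compare the law of one sample with the law obtained for $\beta=0$. They differ only in one coordinate, and only when $\zeta=1$. Their divergence is therefore at most $2\mu\beta^2\le32\epsilon_0^2/\mu$. Fano's inequality gives
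$$
\frac\gamma6\cdot\frac{\gamma^2k}{128}\le\frac{32N\epsilon_0^2}\mu+\log2.
$$
Since $\mu\ge\mu_k/16$, this proves (i) when $k\ge C\gamma^{-3}$. For smaller $k$, (i) follows from the first claim.

(ii) Draw $u$ uniformly from $\mathbb S$ and take the deterministic constraint
$$
g(x)=b-\frac{\beta\mu}{2(1-a)}[\langle u,x\rangle-a]_+^2.
$$
It is $\Sigma$-admissible and has minimum $-\epsilon_0$. Run the method against the constant function $b$. With probability at least $1-(T+1)e^{-ka^2/2}$, all its queries and its output satisfy $\langle u,x\rangle<a$. On that event its run against $g$ is identical, and $g(\tilde x)=b$. Reliability requires the complementary event to have probability at least $\gamma/6$. $\square$

Let $X_0$ be the unit ball. Denote by $N_{\rm opt}(\varepsilon)$ the least sample size with which some method finds an $\varepsilon$-feasible point of value at most $f^*+\varepsilon$, with probability at least $2/3$ on every instance. For $p\ge1$, denote by $N_{\rm feas}(\varepsilon)$ the corresponding sample size for finding a feasible point under (A5) with $\epsilon_0=\varepsilon$.

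**Corollary 3.1 (trace law).** *For every $0\preceq\Sigma\preceq I$, $\varepsilon\le1/64$ and $\gamma\in(0,1)$, both $N=N_{\rm opt}(\varepsilon)$ and $N=N_{\rm feas}(\varepsilon)$ satisfy*
$$
\frac{c\gamma^3}{\log(1/\varepsilon)}\cdot\frac{1+\tau(2(1+\gamma)\varepsilon)}{\varepsilon^2}\ \le\ N\ \le\ \frac{C\log^3(1/(\gamma\varepsilon))}{\gamma^2}\cdot\frac{1+p+\tau(2(1-\gamma)\varepsilon)}{\varepsilon^2}.
$$

**Proof.** For the upper bound, use Theorem 3.1 with accuracy $\gamma\varepsilon$ and $\mu=2(1-\gamma)\varepsilon$. The logarithmic factor is that of (2.2). For $N_{\rm feas}$, apply the theorem to the constraints $g_i+\varepsilon\le0$, which changes only absolute constants.

For the lower bound, the eigenvalues above $s$ in one interval $(2^{-j-1},2^{-j}]$ sum to at most $2k\mu_k$, where $k$ is the last of their indices. Hence, when $\tau(s)>0$,
$$\tau(s)\le2\lceil\log_2(1/s)\rceil\max\{k\mu_k:\mu_k>s\}.$$
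Theorem 3.2 now gives the bound for $N_{\rm feas}$. Using its constraint as the objective gives the bound for $N_{\rm opt}$. $\square$

**Corollary 3.2 (sharp Slater threshold).** *Let $\Sigma=\rho I$ with $\rho\le1/32$, and assume (A5).*

*(i) If $\epsilon_0>\rho/2$, one pass over $O((\epsilon_0-\rho/2)^{-2}\log((p+1)/\delta))$ samples finds a strictly feasible point with probability at least $1-\delta$.*

*(ii) If $\epsilon_0<\rho/2$ and $X_0$ is the unit ball, then $\Omega(n)$ samples and $e^{\Omega(n)}$ queries are needed in the worst case to bring $\mathbb Eg_1(\tilde x)$ below a positive constant. The constants depend only on $\rho$ and $\epsilon_0$.*

**Proof.** Apply Lemma 2.3 to $G_1,\dots,G_p$ with $y=0$ and $v=0$. It gives $\max_ig_i(x)\le-\epsilon_0+\rho/2+\eta$, which proves (i). For (ii), apply Theorem 3.2 with $k=n$ and a small enough $\gamma$. $\square$

In particular, the margin condition in [28] cannot be dropped from a dimension-free guarantee, for PMQSopt or for any other method.

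## 4 High Probability KKT Guarantees

Call $x\in X_0$ *$\varepsilon$-stationary for $\lambda\ge0$* if some $\bar x\in X_0$ satisfies
$$
\|\bar x-x\|\le\varepsilon,\qquad{\rm dist}\big(0,\partial_xL(\bar x,\lambda)+N_{X_0}(\bar x)\big)\le\varepsilon, \tag{4.1}
$$
where $N_{X_0}$ is the normal cone. This controls the measure used in [28]. Indeed, for $\alpha\ge2(1+\|\lambda\|_1)$, the Moreau envelope of $L(\cdot,\lambda)$ on $X_0$ with parameter $1/\alpha$ then has gradient of norm at most $(\alpha+2)\varepsilon$ at $x$.

We call $x$ an *$\varepsilon$-KKT point* if, for some $\lambda\ge0$, it satisfies (4.1) and
$$
\max_ig_i(x)\le\varepsilon,\qquad\sum_i\lambda_i|g_i(x)|\le\varepsilon.
$$

We first treat the minimization of $\Phi_0=\max_ih_i$ for $\Sigma$-admissible $H_0,\dots,H_p$. With $\varepsilon^{-2}$ samples the vector $h(a)=(h_i(a))_i$ can be estimated only to order $\varepsilon$, whereas stationarity concerns changes of order $\varepsilon^2$. We therefore treat the estimation error as a shift of the problem.

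A *state* is a pair $(a,v)\in X_0\times\mathbb R^{p+1}$, and its *shift* is the unknown vector $d=v-h(a)$. Thus
$$\Phi_d(x)=\max_i\{v_i+h_i(x)-h_i(a)\},\qquad\Phi_d(a)=\max v.$$
Write $B(a,r)=\{x\in X_0:\|x-a\|\le r\}$. The state is *$\varepsilon$-certified* if
$$
\|d\|_\infty\le\varepsilon\qquad\text{and}\qquad\Phi_d\ge\Phi_d(a)-2\varepsilon^2\ \text{ on }B(a,\varepsilon).
$$

**Lemma 4.1.** *If $(a,v)$ is $\varepsilon$-certified, there are $\bar x\in B(a,\varepsilon)$ and $\theta$ in the unit simplex such that*
$$
{\rm dist}\Big(0,\sum_i\theta_i\partial h_i(\bar x)+N_{X_0}(\bar x)\Big)\le6\varepsilon,
$$
*and $h_i(a)\ge\Phi_0(a)-4\varepsilon$ whenever $\theta_i>0$.*

**Proof.** Let $\bar x$ minimize the convex function $\Phi_d+3\|\cdot-a\|^2$ over $B(a,\varepsilon)$. Then $3\|\bar x-a\|^2\le2\varepsilon^2$, so the ball constraint is inactive. The optimality condition gives the first claim, with $\theta$ supported on the indices active in $\Phi_d(\bar x)$. The second claim follows because $|d_i+h_i(\bar x)-h_i(a)|\le2\varepsilon$ for all $i$. $\square$

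**Lemma 4.2.** *Let $(a,v)$ be a state with shift $d$, and let $0<r\le2$. With independent samples, each of the following tasks can be done with probability at least $1-\delta$.*

*(i) For $s\in[0,1]$, minimize $\Phi_d+s\|\cdot-a\|$ over $B(a,r)$ to within $\eta r$.*

*(ii) For $\|w\|\le r$, minimize $\Phi_d+\frac12\|\cdot-a-w\|_\Sigma^2$ over $B(a,r)$ to within $\eta r$.*

*(iii) For $a'\in B(a,r)$, find a state $(a',v')$ whose shift satisfies $\|d'-d\|_\infty\le\eta r$.*

*Task (i) needs a sample size of order (2.2). Tasks (ii) and (iii) need one pass over $C\eta^{-2}\log((p+1)/\delta)$ samples.*

**Proof.** On the set $\{z:\|z\|\le1,\ a+rz\in X_0\}$, the integrands
$$
\frac{H_i(a+rz,\xi)-H_i(a,\xi)+sr\|z\|}{2r}
$$
are admissible for the matrix $r\Sigma/2\preceq\Sigma$. Use the known offsets $v/(2r)$. Corollary 2.1 gives (i), and Lemma 2.3 with $s=0$ and $y=w/r$ gives (ii). For (iii), add to $v_i$ the sample average of $H_i(a',\xi)-H_i(a,\xi)$. This difference is bounded by $r$, so Hoeffding's inequality applies. $\square$

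**Proposition 4.1.** *Let $\varepsilon\le1/2$. With $\widetilde O((1+p+{\rm tr}\,\Sigma+\log(1/\delta))\varepsilon^{-2})$ samples one finds, with probability at least $1-\delta$, an $\varepsilon$-certified state $(a,v)$ with $\Phi_0(a)\le\min\Phi_0+\varepsilon$.*

**Proof.** Put $J=\lceil\log_2(16/\varepsilon)\rceil$, $\eta=\varepsilon/J$ and $r_j=2^{1-j}$. We construct states $(a_j,v_j)$ with shifts $d_j$ such that
$$
\Phi_{d_j}(x)+j\eta\|x-a_j\|\ge\Phi_{d_j}(a_j)-\eta r_j\qquad(x\in X_0). \tag{4.2}
$$
Each of the $O(J)$ operations below uses fresh samples and has failure probability $\delta/(CJ)$.

By Corollary 2.1, find $a_0$ with $\Phi_0(a_0)\le\min\Phi_0+\eta$. Estimate $h(a_0)$ so that $\|d_0\|_\infty\le\eta/2$. This gives (4.2) for $j=0$.

Given (4.2), let $\Psi=\Phi_{d_j}+(j+1)\eta\|\cdot-a_j\|$. Then $\Psi(x)\ge\Psi(a_j)$ whenever $\|x-a_j\|\ge r_j$, so $\Psi$ attains its global minimum in $B(a_j,r_j)$. Lemma 4.2(i) gives $a_{j+1}\in B(a_j,r_j)$ with $\Psi(a_{j+1})\le\min\Psi+\eta r_j/4$. By the triangle inequality,
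$$
\Phi_{d_j}(x)+(j+1)\eta\|x-a_{j+1}\|\ge\Phi_{d_j}(a_{j+1})-\eta r_j/4.
$$
Lemma 4.2(iii) gives $\|d_{j+1}-d_j\|_\infty\le\eta r_j/8$, and (4.2) follows for $j+1$. Comparison with $\Psi(a_j)$ also gives
$$\Phi_{d_{j+1}}(a_{j+1})\le\Phi_{d_j}(a_j)+3\eta r_j/8.$$

Since $\sum_jr_j\le4$, we obtain $\|d_J\|_\infty\le\eta$ and $\Phi_0(a_J)\le\min\Phi_0+4\eta$, where $4\eta\le\varepsilon$. Finally, $J\eta=\varepsilon$ and $\eta r_J\le\varepsilon^2$, so (4.2) shows that the last state is certified. $\square$

Proposition 4.1 solves nonconvex sampled problems. We next describe a method that solves only convex ones and reuses a logarithmic number of batches. Put
$$
J=\lceil\log_2(8/\varepsilon^2)\rceil,\quad\eta=\frac\varepsilon{8J},\quad r_j=2^j\varepsilon,\quad s_j=\min\{r_j,2\},\quad k=\#\{i:\mu_i>\eta/2\}.
$$
For $\|z\|\le s_j$, define ${\rm round}_j(z)$ in the eigenbasis of $\Sigma$. Round the first $k$ coordinates toward zero to multiples of $s_j\sqrt{\eta/(2k)}$, and set the others to zero. Then
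$$
\|{\rm round}_j(z)\|\le s_j,\qquad\tfrac12\|z-{\rm round}_j(z)\|_\Sigma^2\le\tfrac12\eta s_j^2\le\eta s_j. \tag{4.3}
$$
Counting the lattice points in a ball by volume shows that ${\rm round}_j$ takes at most $(C/\eta)^{k/2}$ values.

Draw independent batches $S_{j,c}$ for $0\le j\le J$ and $c\in\{1,2\}$. The operation ${\rm Move}_{j,c}(a,v;w)$ performs task (ii) and then task (iii) of Lemma 4.2 with $r=s_j$, using the two halves of $S_{j,c}$. It returns the resulting state.

**Procedure** ${\rm Descend}_{j,c}(a,v)$

**Step 1.** If $j=0$, compute $(a',v')={\rm Move}_{0,c}(a,v;0)$. If $\max v'>\max v-\varepsilon^2$, stop the whole method and output $(a,v)$. Otherwise return $(a',v')$.

**Step 2.** If $j\ge1$, compute $(b,u)={\rm Descend}_{j-1,2}({\rm Descend}_{j-1,1}(a,v))$.

**Step 3.** Return ${\rm Move}_{j,c}(a,v;{\rm round}_j(b-a))$.

The method calls ${\rm Descend}_{J,1}$ on an initial state. That state consists of any point of $X_0$ and an estimate of its values to within $\varepsilon/2$, taken from a separate batch.

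Step 3 discards $b$ and reproduces its progress by one convex solve started from $a$. The returned state therefore depends on the inner batches only through a short message, which is what makes their reuse safe.

**Proposition 4.2.** *Let $\varepsilon\le1/2$ and $M=k+\log((p+1)/\delta)$. With $\widetilde O(M\varepsilon^{-2})$ samples in total, the method outputs an $\varepsilon$-certified state with probability at least $1-\delta$. It makes $\widetilde O(M\varepsilon^{-4})$ first-order evaluations of each integrand, and at most as many projections onto sets $B(a,r)$.*

**Proof.** *Reuse of the batches.* The input of ${\rm Descend}_{j,c}$ is obtained from the initial state by a possibly empty sequence of moves with batches
$$S_{j_1,1},\dots,S_{j_m,1},\qquad J>j_1>\dots>j_m\ge j,$$
where $j_m>j$ if $c=1$. This follows by induction down the recursion tree. A first child receives the input of its parent. A second child receives that input after the single move returned by the first child.

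Every executed move is therefore the last move of a word of at most $J+1$ triples $(j,c,w)$, applied to the initial state and using pairwise distinct batches. Here $w$ lies in the range of ${\rm round}_j$. The logarithm of the number of such words is at most $CJ(k+1)\log(C/\eta)$.

For a fixed word, the input of the last move is independent of its batch. Take batches of size
$$C\eta^{-2}\big[J(k+1)\log(C/\eta)+\log((p+1)/\delta)\big].$$
By Lemma 4.2 and a union bound over words, with probability at least $1-\delta$ the initial estimate and all executed moves meet their guarantees. We work on this event.

*Progress.* A state $(a',v')$ returned by ${\rm Descend}_{j,c}(a,v)$ comes from one move. Hence $\|a'-a\|\le s_j$, and the shift changes by at most $\eta s_j$. We claim that
$$
\max v'\le\max v-(\varepsilon-4j\eta)r_j. \tag{4.4}
$$
For $j=0$ this is the test in Step 1. For $j\ge1$, let $d$ be the shift of $(a,v)$. The two inner calls give $b\in B(a,s_j)$ and
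$$
\max u\le\max v-(\varepsilon-4(j-1)\eta)r_j,\qquad\Phi_d(b)\le\max u+\eta r_j.
$$
The point $b$ is feasible for the move in Step 3, so (4.3) gives $\Phi_d(a')\le\Phi_d(b)+2\eta r_j$. Also $\max v'\le\Phi_d(a')+\eta r_j$. These inequalities prove (4.4).

*Termination.* If the top call returned, (4.4) would give $\max v'\le\max v-\varepsilon r_J/2\le\max v-4$. This is impossible, because one move changes each $v_i$ by at most $2+2\eta$. So the method stops in Step 1, after at most $2^{J+1}=O(\varepsilon^{-2})$ moves.

The output $(a,v)$ is at most $J$ moves from the initial state, so its shift satisfies $\|d\|_\infty\le\varepsilon/2+2J\eta\le\varepsilon$. For $x\in B(a,\varepsilon)$, the last move and the stopping test give
$$
\Phi_d(x)+\tfrac12\varepsilon^2\ge\Phi_d(a')-\eta\varepsilon\ge\max v'-2\eta\varepsilon>\max v-\varepsilon^2-2\eta\varepsilon.
$$
Since $\eta\le\varepsilon/4$, the state is certified. $\square$

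We return to Problem (1.1) with $p\ge1$. Let $V(x)=[\max_ig_i(x)]_+$. Below, $\widetilde O$ also hides powers of $\log(2\Lambda)$.

**Theorem 4.1.** *Let $\varepsilon\in(0,1)$. Each of the following assertions holds with probability at least $1-\delta$.*

*(i) Suppose that $f+\frac\Lambda2V\ge f^*$ on $X_0$ for a known $\Lambda\ge1$ (exact penalization; see [7]). Then*
$$
\widetilde O\big(\Lambda^2(p+{\rm tr}\,\Sigma+\log(1/\delta))\,\varepsilon^{-2}\big) \tag{4.5}
$$
*samples give an $\varepsilon$-KKT point $x$ with $f(x)\le f^*+\varepsilon$.*

*(ii) Suppose that (A5) holds, the $g_i$ are $\rho$-weakly convex, and $\sigma:=\epsilon_0-\rho D_0^2/2>0$. Put $\Lambda=4/\sigma$, and let $k$ be the number of eigenvalues of $\Sigma$ above $c\varepsilon/(\Lambda\log(2\Lambda/\varepsilon))$. With $M=k+\log((p+1)/\delta)$, an $\varepsilon$-KKT point is found from $\widetilde O(M\Lambda^2\varepsilon^{-2})$ samples and $\widetilde O(M\Lambda^4\varepsilon^{-4})$ first-order evaluations of each integrand.*

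*(iii) Suppose only that (A5) holds, and put $\Lambda=4/\epsilon_0$. Then (4.5) samples give a finitely supported distribution $\pi$ on pairs $(x,\lambda)$ with $\lambda\ge0$ and $\|\lambda\|_1\le\Lambda$. Every pair satisfies (4.1), and*
$$
\mathbb E_\pi g_i(x)\le\varepsilon\quad(i=1,\dots,p),\qquad-\mathbb E_\pi\langle\lambda,g(x)\rangle\le\varepsilon.
$$

**Proof.** Put $\varepsilon_1=\varepsilon/9$ and $\varepsilon_2=\varepsilon_1/(1+\Lambda)$. For (i) and (ii), take
$$
H_0=\frac F{1+\Lambda},\qquad H_i=\frac{F+\Lambda G_i}{1+\Lambda}\quad(i\ge1).
$$
These integrands are $\Sigma$-admissible, and $(1+\Lambda)\Phi_0=f+\Lambda V$. Obtain an $\varepsilon_2$-certified state $(x,v)$ from Proposition 4.1 in case (i) and from Proposition 4.2 in case (ii).

Take $\bar x$ and $\theta$ from Lemma 4.1, and set $\lambda_i=\Lambda\theta_i$. Then $\|\bar x-x\|\le\varepsilon_2$, and the residual in (4.1) is at most $6\varepsilon_1$. Moreover,
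$$
\lambda_i>0\ \Rightarrow\ \Lambda g_i(x)\ge\Lambda V(x)-4\varepsilon_1,\qquad\theta_0>0\ \Rightarrow\ \Lambda V(x)\le4\varepsilon_1. \tag{4.6}
$$
Thus $\sum_i\lambda_i|g_i(x)|\le\Lambda V(x)+4\varepsilon_1$, and it remains to show $\Lambda V(x)\le4\varepsilon_1$.

(i) Proposition 4.1 gives $f(x)+\Lambda V(x)\le f^*+\varepsilon_1$. With exact penalization, this yields $\Lambda V(x)\le2\varepsilon_1$ and $f(x)\le f^*+\varepsilon$.

(ii) By (4.6), it suffices to exclude $\theta_0=0$. In that case $\|\lambda\|_1=\Lambda$, and (4.6) gives $\langle\lambda,g(\bar x)\rangle\ge-5\varepsilon_1$. Choose $s_0\in\partial f(\bar x)$ and $s_i\in\partial g_i(\bar x)$ that attain the residual in (4.1). Weak convexity gives $\langle s_i,x^\circ-\bar x\rangle\le-\sigma-g_i(\bar x)$ for $i\ge1$. Therefore
$$
-12\varepsilon_1\le\Big\langle s_0+\sum_i\lambda_is_i,\ x^\circ-\bar x\Big\rangle\le2-\Lambda\sigma+5\varepsilon_1=-2+5\varepsilon_1.
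$$
This contradicts $\varepsilon_1<1/9$.

(iii) Let $\mathcal N$ be an $\varepsilon/4$-net of $\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}$ in the $\ell_1$ norm, with $|\mathcal N|\le(C\Lambda/\varepsilon)^p$. For every $\lambda\in\mathcal N$, apply Proposition 4.1 to the single integrand $(F+\langle\lambda,G\rangle)/(1+\Lambda)$. Use accuracy $\varepsilon_2$, failure probability $\delta/(2|\mathcal N|)$, and the same samples for all $\lambda$. The sample size is then of order (4.5).

The resulting points $x_\lambda$ satisfy (4.1) and $L(x_\lambda,\lambda)\le L(x^\circ,\lambda)+\varepsilon$. Hence
$$
\langle\lambda,g(x_\lambda)\rangle\le3-\epsilon_0\|\lambda\|_1. \tag{4.7}
$$
Given $(w_0,w)$ in the unit simplex of $\mathbb R^{1+p}$, put $t=\max\{w_0,\|w\|_1/\Lambda\}$ and $\lambda'=w/t$. Choose $\lambda\in\mathcal N$ within $\varepsilon/4$ of $\lambda'$. Then
$$
\langle w-w_0\lambda,g(x_\lambda)\rangle\le(t-w_0)\langle\lambda',g(x_\lambda)\rangle+\varepsilon/4\le\varepsilon/4.
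$$
For the last inequality, either $t=w_0$ or $\|\lambda'\|_1=\Lambda$. In the second case (4.7) gives $\langle\lambda',g(x_\lambda)\rangle\le-1+\varepsilon/2<0$.

By the minimax theorem for matrix games, some distribution on $\mathcal N$ makes all of $\mathbb Eg_i(x_\lambda)$ and $-\mathbb E\langle\lambda,g(x_\lambda)\rangle$ at most $\varepsilon/4$. One further batch of size (4.5) estimates every $g_i(x_\lambda)$ to within $\varepsilon/(4\Lambda)$. Solving the estimated matrix game gives $\pi$. $\square$

**Remark 4.1.** Fix $p$, $\epsilon_0$ and a bound on ${\rm tr}\,\Sigma$. With $T$ samples, part (iii) gives $\widetilde O(T^{-1})$ for the squared gradient of the Moreau envelope with fixed $\alpha$, and $\widetilde O(T^{-1/2})$ for the other two residuals. The rate in [28] is $O(T^{-1/4})$ for all three. That result needs the margin condition, but it evaluates each sample only once and does not involve the trace.

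The exponent $2$ in Theorem 4.1 is optimal. To see this, use the first pair of instances in the proof of Theorem 3.2 as objectives on $[-1,1]$, with $\epsilon_0=\varepsilon$ and a constant negative constraint. Any $\varepsilon$-stationary point identifies the unknown sign.

## 5 Conclusion

The number of samples needed to solve a weakly convex stochastic program is determined, up to logarithmic factors, by the trace of the part of its curvature matrix that lies above the target accuracy. The same quantity, cut off at the Slater margin, is the cost of finding a feasible point when one knows only that a strictly feasible point exists. Margin conditions of the kind used in [28] make this truncated trace vanish.

Step 1 of SAAQ and parts (i) and (iii) of Theorem 4.1 are not polynomial-time procedures. Theorem 3.2(ii) shows that this is unavoidable for global optimality and for guarantees under strict feasibility alone. The polynomial-time method of Theorem 4.1(ii) uses $\widetilde O(\varepsilon^{-2})$ samples for bounded rank, but for bounded trace our bound is only $\widetilde O(\varepsilon^{-3})$. We do not know whether this gap can be closed. We have also not shown that the trace factor is necessary for stationarity alone, or that the linear dependence on $p$ is optimal.
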